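# A Fast Gauss Transform for Many Targets in Any Dimension, with Precision Exponent Below Two Thirds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved fast Gauss transform of Yang, Duraiswami and Gumerov evaluates a sum of $N$ Gaussians at $M$ targets in $d$ dimensions. Its cost per target is a polynomial in $d$ whose degree grows with the precision. Later randomized methods are linear in $d$, but pay at least $1/\epsilon$ per target for precision $\epsilon$. We give a randomized algorithm that uses $O(N+Md\,\epsilon^{-2/3+\delta}+d\,\epsilon^{-C})$ real arithmetic operations, where $\delta>0$ and $C$ are absolute constants. The points, weights and bandwidth are arbitrary. For nonnegative weights the error can be made relative wherever the sum is at least a fraction $\mu$ of the total weight. This costs an arbitrarily small power of $1/\mu$ per target and a setup polynomial in $1/(\epsilon\mu)$. The targets are processed together, and the setup is absorbed only when $M$ exceeds a large fixed power of $1/(\epsilon\mu)$.

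## 1. Introduction.

Density estimation and many kernel methods spend most of their time on the discrete Gauss transform
$$G(y_j)=\sum_{i=1}^N q_i\,e^{-\|y_j-x_i\|^2/h^2},\qquad j=1,\dots,M, \tag{1.1}$$
with sources $x_i\in\mathbb R^d$, targets $y_j\in\mathbb R^d$, real weights $q_i$ and bandwidth $h$. Put $Q=\sum_i|q_i|$. The fast Gauss transform of Greengard and Strain [15] computes (1.1) with error $\epsilon Q$ in time proportional to $M+N$, with a factor exponential in $d$. The improved fast Gauss transform (IFGT) of Yang, Duraiswami and Gumerov [27] reduces the length of an expansion of order $p$ to $O(d^p)$.

The order $p$ and the number of clusters in the IFGT depend on the precision and on the geometry of the data. Later methods remove the dependence on the geometry and are linear in $d$, at the price of a power of $1/\epsilon$. The exponent is $2$ for random sampling and random features, and $1$ for coresets. We know of no published exponent below $1$ that holds in every dimension.

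We lower this exponent below $2/3$, and we do so for a stronger error bound. Let $\bar G$ be the sum (1.1) with $|q_i|$ in place of $q_i$. Given $\epsilon,\mu\in(0,1]$, we ask for
$$|\tilde G(y)-G(y)|\le\epsilon\,\max\{\bar G(y),\,\mu Q\}. \tag{1.2}$$
For $\mu=1$ this is the bound $\epsilon Q$ of [15, 27]. For nonnegative weights it is a relative error bound wherever $G(y)\ge\mu Q$. For every fixed $\eta>0$, Theorem 3.8 attains (1.2) with an amortized cost per target of order
$$\mu^{-\eta}\min\big\{d\,\epsilon^{-2/3+\delta},\ (d+\epsilon^{-4/5})\,\epsilon^{-\eta}\big\},$$
after a setup of $O(N+d(\epsilon\mu)^{-C})$ operations, where $C$ depends on $\eta$. The algorithm is randomized, and the bound counts exact real operations. The constant $\delta$ is very small and $C$ is very large, so the result is asymptotic.

An example suggests why $2/3$ is the exponent to beat. Take $r$ random unit vectors $\xi_i$, random weights $w_i=\pm1/r$, and a fixed even degree $k$ with $d^k\approx r^2$. At a typical unit vector $y$, the Taylor term $\sum_iw_i\langle\xi_i,y\rangle^k$ has size about $r^{-3/2}$. Direct summation handles $r$ numbers per target. Treating the term as a bilinear form in $y^{\otimes k/2}$ also handles $d^{k/2}\approx r$ numbers. At precision $\epsilon\approx r^{-3/2}$ both methods cost $\epsilon^{-2/3}$, even if the exponent of matrix multiplication is $2$.

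Passing this point takes two things. Dense expansions must be evaluated in less than the square root of their length. Arbitrary data must also be reduced to such expansions with almost no loss, although some sources may be strongly correlated with some targets. This reduction, Lemma 3.6, is the central step of the paper.

Section 2 reviews earlier methods and states the results that we use. Section 3 develops the algorithm and proves its complexity and error bounds. Section 4 compares the bounds, and section 5 concludes.

## 2. IFGT and Later Methods.

### 2.1. Improved Fast Gauss Transform.

The IFGT groups the sources by farthest-point clustering. About a center $x_*$, with $\Delta x=x-x_*$ and $\Delta y=y-x_*$, it expands $e^{2\Delta x\cdot\Delta y/h^2}$ up to total degree $p-1$. Each target evaluates $\binom{p-1+d}{d}$ terms for every nearby cluster. For cluster radius $h\rho_x$ and cutoff radius $h\rho_y$, the error bound given in [27] is
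$$Q\Big(\frac{2^p}{p!}\rho_x^p\rho_y^p+e^{-\rho_y^2}\Big). \tag{2.1}$$
In high dimensions a small $\rho_x$ may require as many clusters as sources. Aggarwal and Alman [2] determined the best degree for polynomial approximation of the exponential. The number of terms is still not bounded by a fixed polynomial in $d$.

### 2.2. Sampling, Coresets and Hashing.

In this subsection we omit logarithmic factors. A random sample of sources gives error $\epsilon Q$ at cost $d/\epsilon^2$ per target. The fast Fourier features of Mahabadi, Silwal and Wagner [19] give $d+\epsilon^{-2}$. Phillips and Tai [24] construct coresets of size $\sqrt d/\epsilon$ that serve all targets, and size $1/\epsilon$ is enough for any one target (see [11, §2]).

For relative error above the threshold $\mu$, Charikar and Siminelakis [12] obtained the cost $d\epsilon^{-2}\mu^{-1/2}$ by hashing. The power of $1/\mu$ was lowered to about $0.173$ in [10], and to about $0.05$ with more storage in [13]. Charikar, Kapralov and Waingarten [11] obtained a linear dependence on $1/\epsilon$ for slowly decaying kernels, and left the Gaussian case open.

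We therefore have two costs to reduce:

1. The factor of at least $1/\epsilon$ per target.
2. The fixed power of $1/\mu$ paid for relative error.

### 2.3. Fast Matrix Products and Other Tools.

We charge one unit for each real arithmetic operation, comparison, square root, exponential, logarithm, integer part and uniform random draw. A procedure has *cost $t$ per point* and *setup $P$* if, for every $M'$, it processes $M'$ points in $O(M't+P)$ operations. We use five known results.

**(F1)** (Lotti and Romani [18].) For every $\eta>0$ there is an integer $K$ such that an $s\times s$ matrix can be multiplied by an $s\times s^K$ matrix with $O(s^{K+1+\eta})$ additions, subtractions and multiplications.

Consider an $a\times b$ matrix, and let $s=\min(a,b)$. By cutting it into square blocks, we can apply it to any $s^K$ or more vectors with
$$O\big((a+b)\,s^{\eta}\big)\ \text{ operations per vector.} \tag{2.2}$$

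**(F2)** (Alman and Vassilevska Williams [5, Theorem 1].) For every $\kappa>0$ there is $\kappa'>0$ with the following property. Let $X\in\mathbb Z^{r\times D}$ and $Y\in\mathbb Z^{D\times r}$ have entries of size $r^{O(1)}$, and let $D\le r^{1/18}$. Then any $r^2/D^\kappa$ prescribed entries of $XY$ can be computed deterministically in $O(r^2/D^{\kappa'})$ operations.

**(F3)** (Baur and Strassen [7].) A straight-line program for a polynomial can be converted, in polynomial time, into one that computes all its first partial derivatives and is longer by only a constant factor.

**(F4)** (Behrend [8].) One can construct, in time polynomial in $s$, a subset of $\{1,\dots,s\}$ of size $s^{1-o(1)}$ with no nontrivial three-term arithmetic progression.

**(F5)** (The Johnson–Lindenstrauss lemma, in the form of [1].) Let $\Pi$ have $\nu$ rows of independent entries $\pm\nu^{-1/2}$. For a suitable $\nu=O(\gamma^{-2}\log n)$, it preserves the lengths of any $n$ fixed vectors within factors $1\pm\gamma$ with probability at least $0.99$.

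## 3. A Faster Gauss Transform.

### 3.1. A localized factorization.

We first reduce (1.1) to polynomial sums of low degree. Instead of seeking clusters of small radius, we subdivide a random projection of the space, as Indyk and Motwani [17] did for nearest neighbor search. The cell of a target predicts its distance to each relevant source, and only the error of this prediction is expanded.

Scale so that $h=Q=1$. Fix a constant $\theta\in(0,1]$ and put
$$L=\ln\frac{16}{\epsilon\mu},\qquad n=\Big\lceil\frac{1600}{\epsilon^2\mu}\Big\rceil,\qquad p=\lceil\theta L\rceil,\qquad \gamma=\frac{\theta}{20}e^{-1-3/\theta},\qquad \epsilon'=\frac\epsilon4\Big(\frac{400e^2}{\theta}\Big)^{-\theta L}.$$
Draw $n$ sources independently with probabilities $|q_i|$. Rename them $x_1,\dots,x_n$, and let $\sigma_i$ be the signs of their weights. Draw $\Pi$ as in (F5), so that $\nu=O(L/\gamma^2)$.

Divide $\mathbb R^\nu$ into cubes of side $\gamma\sqrt{L/\nu}$, and name each cube by its lowest corner $c$. The *cell* of $y$ is the cube containing $\Pi y$. For a cell $c$ let
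$$b_i=\|c-\Pi x_i\|^2,\qquad I_c=\{i:\ b_i\le4L\}.$$
Call the cell *active* if $I_c$ is nonempty. An active cube lies within distance $3\sqrt L$ of some $\Pi x_i$, and the unit ball has volume at most $(2\pi e/\nu)^{\nu/2}$. The number of active cells is therefore at most
$$n\,(13/\gamma)^\nu=e^{O(L)}. \tag{3.1}$$
They can be listed, one coordinate at a time, in $e^{O(L)}$ operations. The constants here depend on $\theta$.

For each active cell choose a center $x_*$ among the sources indexed by $I_c$. For $i\in I_c$ define the following vectors in $\mathbb R^{d+2}$:
$$\xi_i=\frac1{40}\Big(\frac{b_i-\|\Delta x_i\|^2}{L},\ \frac{2\Delta x_i}{\sqrt L},\ -1\Big),\qquad \hat y=\frac1{10}\Big(1,\ \frac{\Delta y}{\sqrt L},\ \frac{\|\Delta y\|^2}{L}\Big).$$
They give the factorization
$$e^{-\|y-x_i\|^2}=e^{-b_i}e^{u_i},\qquad u_i=b_i-\|y-x_i\|^2=400L\langle\xi_i,\hat y\rangle. \tag{3.2}$$
Finally put
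$$W=\frac1n\sum_{i\in I_c}e^{-b_i},\qquad w_i=\frac{\sigma_ie^{-b_i}}{nW},\qquad F_k=\sum_{i\in I_c}w_i\langle\xi_i,\hat y\rangle^k,$$
so that $\sum|w_i|=1$.

**Lemma 3.1.** *Fix $y$ and let $B=\max\{\bar G(y),\mu\}$. With probability at least $0.97$ the following holds. If the cell of $y$ is inactive, then $|G(y)|\le\epsilon B$. If it is active, then $\hat y$ and all $\xi_i$ lie in the unit ball, and any numbers $\tilde F_k$ with $|\tilde F_k-F_k|\le\epsilon'$ satisfy*
$$\Big|G(y)-W\sum_{k<p}\frac{(400L)^k}{k!}\tilde F_k\Big|\le\epsilon B. \tag{3.3}$$

*Proof.* Let $G_0=\frac1n\sum_i\sigma_ie^{-\|y-x_i\|^2}$, and let $\bar G_0$ be the same sum without signs. Their means are $G(y)$ and $\bar G(y)$. Their variances are at most $\bar G(y)/n\le\epsilon^2B^2/1600$. By Chebyshev's inequality and (F5), with probability at least $0.97$ we have $|G_0-G(y)|\le\epsilon B/4$ and $\bar G_0\le2B$, and $\Pi$ preserves every $\|y-x_i\|$ within $1\pm\gamma$. Assume these events. Note that $\|c-\Pi y\|\le\gamma\sqrt L$ and $\gamma<1/10$.

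If $i\notin I_c$, then $\|y-x_i\|\ge\frac{2-\gamma}{1+\gamma}\sqrt L\ge\sqrt L$. These sources contribute at most $e^{-L}\le\epsilon B/16$ to $G_0$. This settles the inactive case.

If $i\in I_c$, then $\|y-x_i\|\le\frac{2+\gamma}{1-\gamma}\sqrt L\le3\sqrt L$. Hence $\|\Delta y\|\le3\sqrt L$ and $\|\Delta x_i\|\le6\sqrt L$, which gives $\|\hat y\|^2\le91/100$ and $\|\xi_i\|^2\le1441/1600$. The numbers $\sqrt{b_i}$ and $\|y-x_i\|$ differ by at most $4\gamma\sqrt L$ and have sum at most $5\sqrt L$. Therefore
$$|u_i|\le20\gamma L\le\theta L,\qquad W\le e^{\theta L}\bar G_0\le2e^{\theta L}B.$$
Truncating $e^{u_i}$ after degree $p-1$ leaves at most $e^{|u_i|}(e|u_i|/p)^p\le e^{\theta L-3L}$. The total truncation error is thus at most $2Be^{-L}\le\epsilon B/8$.

Since $p-1\le\theta L$,
$$\sum_{k<p}\frac{(400L)^k}{k!}\le\Big(\frac{400}\theta\Big)^{\theta L}\sum_{k\ge0}\frac{(\theta L)^k}{k!}=\Big(\frac{400e}\theta\Big)^{\theta L}.$$
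So the errors in the $\tilde F_k$ contribute at most $\epsilon B/2$. The four errors add up to at most $\frac{15}{16}\epsilon B$. ∎

### 3.2. Compressed Taylor Expansions.

It remains to evaluate power sums
$$F(y)=\sum_{i=1}^nw_i\langle\xi_i,y\rangle^k=\langle S,y^{\otimes k}\rangle,\qquad S=\sum_{i=1}^nw_i\xi_i^{\otimes k}, \tag{3.4}$$
where $k\ge1$, and $y$ and the $\xi_i$ lie in the unit ball of $\mathbb R^d$. In the application $k\le\theta L$ with $\theta$ as small as we please, so factors exponential in $k$ are harmless. We write $X\lesssim Y$ if $X\le c_0^kY$ for a constant $c_0$ that depends at most on $\eta$.

We compress $y^{\otimes k}$ one factor at a time, as in the tensor-train decomposition of Oseledets [22]. The following lemma supplies the projections.

**Lemma 3.2.** *Given a positive semidefinite matrix $\Sigma$ and an integer $J\ge1$, one can compute in polynomial time an orthogonal projection $P$ of rank at most $J$ with $\|(I-P)\Sigma(I-P)\|\le\operatorname{tr}\Sigma/J$.*

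*Proof.* As long as possible, choose a unit vector $v$, orthogonal to those already chosen, with $v^T\Sigma v>\operatorname{tr}\Sigma/J$. Diagonalizing a quadratic form by congruence finds such a vector or shows that there is none. The values $v^T\Sigma v$ add up to at most $\operatorname{tr}\Sigma$, so fewer than $J$ vectors are chosen. Let $P$ project onto their span. ∎

Given successive projections $P_j=U_jU_j^T$, where $U_j$ has orthonormal columns, define $z_0(y)=1$ and
$$a_j(y)=z_{j-1}(y)\otimes y,\qquad z_j(y)=U_j^Ta_j(y),\qquad t_j(y)=(I-P_j)a_j(y). \tag{3.5}$$
All these vectors have norm at most $1$. For a pair $(\xi,y)$ write
$$\rho=\langle\xi,y\rangle,\qquad e_j=\langle z_j(\xi),z_j(y)\rangle,\qquad f_j=\langle t_j(\xi),t_j(y)\rangle.$$
Then $\rho e_{j-1}=e_j+f_j$, and by induction
$$\rho^j=e_j+\sum_{l=1}^jf_l\,\rho^{j-l}\qquad(0\le j\le k). \tag{3.6}$$

Our first use of (3.6) treats tensors of small Frobenius norm. The leading directions are kept exactly and the rest is sketched, on the principle of Hutch++ [20]. The sketches are products of sign vectors [9, 3].

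**Lemma 3.3.** *Let $\eta>0$ and $1\le J\le m$. For arbitrary real $w_i$, the sum (3.4) has an unbiased estimator with variance $\lesssim\|S\|_F^2/(Jm)$. Its cost per point is $\lesssim(d+m+J\min(J,d))\,m^\eta$, and its setup is polynomial in $n,d,k,m$.*

*Proof.* For $j=1,\dots,k$ in turn, let
$$M_j=\sum_iw_i\,a_j(\xi_i)\big(\xi_i^{\otimes(k-j)}\big)^T,$$
and obtain $P_j$ by applying Lemma 3.2 to
$$M_jM_j^T=\sum_{i,i'}w_iw_{i'}\langle\xi_i,\xi_{i'}\rangle^{k-j}a_j(\xi_i)a_j(\xi_{i'})^T.$$
The matrix $M_{j+1}$ is a reshaping of $U_j^TM_j$, so $\|M_j\|_F\le\|S\|_F$ for all $j$. Hence $R_j=(I-P_j)M_j$ satisfies $\|R_j\|^2\le\|S\|_F^2/J$ and $\|R_j\|_F\le\|S\|_F$. By (3.6),
$$F(y)=\Big\langle\sum_iw_iz_k(\xi_i),\,z_k(y)\Big\rangle+\sum_{j=1}^ka_j(y)^TR_j\,y^{\otimes(k-j)}.$$

We compute the vectors $z_j(y)$ and the first term exactly. If $d\le J$, we form $a_j(y)$ and apply $U_j^T$. Otherwise we form the matrix of $z\mapsto U_j^T(z\otimes y)$, whose at most $J^2$ entries are linear in $y$, and apply it to $z_{j-1}(y)$. By (2.2), either way is within the stated cost.

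Now fix $j$, and write $a=a_j(y)$, $b=y^{\otimes(k-j)}$ and $R=R_j$. A vector $g$ of independent signs satisfies
$$\mathbb E\,\langle g,v\rangle g=v,\qquad \mathbb E\,\langle g,v\rangle^2gg^T=\|v\|^2I+2vv^T-2\operatorname{diag}(v_l^2)\preceq3\|v\|^2I.$$
Let $g_1,\dots,g_m$ be tensor products of two sign vectors, and let $g'_1,\dots,g'_m$ be tensor products of $k-j$ sign vectors, all independent. Put
$$\hat a=\frac1m\sum_l\langle g_l,a\rangle g_l,\qquad \hat b=\frac1m\sum_l\langle g'_l,b\rangle g'_l.$$
Since $a$ and $b$ are product vectors, $\hat a$ and $\hat b$ are unbiased, with covariances $C_a\preceq9I/m$ and $C_b\preceq3^kI/m$. The estimate $\hat a^TR\hat b$ is unbiased, and its variance is
$$a^TRC_bR^Ta+b^TR^TC_aRb+\operatorname{tr}(C_aRC_bR^T)\le\Big(\frac{3^k+9}{Jm}+\frac{9\cdot3^k}{m^2}\Big)\|S\|_F^2.$$
We use independent signs for each $j$, so these variances add.

The $m\times m$ matrix $(g_l^TRg'_{l'})$ is computed in the setup from the sum defining $M_j$. The numbers $\langle g_l,a\rangle$ and $\langle g'_l,b\rangle$ are products of linear forms in $z_{j-1}(y)$ and $y$. By (2.2), the remaining work is $\lesssim(d+m)m^\eta$ per point. ∎

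### 3.3. Evaluating Dense Expansions.

A multilinear form can be evaluated at many points by splitting its arguments into two halves and using (2.2). This is the baby-step giant-step method [23, 21], and its cost per point is at best the square root of the number of coefficients. We need slightly less.

The saving comes from writing a product of two inner products as a sum of terms that group the four vectors in different ways. Decompositions of this kind arise from the sum-of-squares identities of Hrubeš [16], as observed by Alman, Li, Pant, Pratt and Williams [4]. Regrouping of this kind also underlies the hyperclique algorithms of [4] and of Fischer [14]. We prove the asymmetric version that we need by interpolating on the middle layers of a cube, a device of Alman and Williams [6].

Let $s=16^\lambda$, and regard an index in $[s]=\{1,\dots,s\}$ as a string of $\lambda$ digits. For $Z\subseteq[\lambda]$, let $V_Z$ be the permutation matrix on $\mathbb R^s\otimes\mathbb R^s$ that exchanges the digits of the two indices in the positions $Z$.

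**Lemma 3.4.** *One can compute, in time polynomial in $s$, a decomposition*
$$I=R+\sum_{|Z|\ge3\lambda/4}c_ZV_Z,\qquad\operatorname{rank}R\le2s^{1.99}. \tag{3.7}$$

*Proof.* The matrices $V_{\{l\}}$ are commuting involutions. The exchange on $\mathbb R^{16}\otimes\mathbb R^{16}$ has eigenvalue $-1$ on a fraction $15/32$ of the dimensions. So the eigenvalues of $H=\sum_l(I-V_{\{l\}})/2$, counted with multiplicity, follow the binomial distribution with parameters $\lambda$ and $15/32$. Also $V_{[\lambda]}=(-1)^H$.

Choose a polynomial $\psi$ of degree at most $\lambda/4$ with $\psi(j)=(-1)^j$ at all integers $j$ such that $|j-15\lambda/32|\le\lambda/8$. Then $R=I-V_{[\lambda]}\psi(H)$ vanishes on the corresponding eigenspaces. By Hoeffding's inequality its rank is at most $2e^{-\lambda/32}s^2\le2s^{1.99}$. Finally, $\psi(H)$ is a combination of matrices $V_Z$ with $|Z|\le\lambda/4$, and multiplication by $V_{[\lambda]}$ replaces each $Z$ by its complement. ∎

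**Lemma 3.5.** *There is an absolute integer $\ell\ge100$ such that, for every $E$, any given $\ell$-linear form on $\mathbb R^E$ can be evaluated exactly at cost $O(E^{\ell/2-1/4})$ per $\ell$-tuple, with setup polynomial in $E$.*

*Proof.* Let $K\ge3$ be an integer for which (F1) holds with $\eta=1/1000$, and put $\ell=400K+199$. By padding, assume that $E\ge16$ is a power of $16$. Put
$$s=E^{100},\qquad m_a=s^{2K},\qquad m_b=m_as^{0.99}=E^{(\ell-1)/2}.$$
Take the tensor products of the first $200K$ arguments, of the next $200K+99$, and of the last $100$. This costs $O(m_b)$ operations and leaves a trilinear form $T(a,b,c)$ on $\mathbb R^{m_a}\times\mathbb R^{m_b}\times\mathbb R^s$. It suffices to evaluate $T$ at cost $O(m_bs^{1/400})$. In this proof $i,j,k$ denote the three indices of $T$.

*Packing a batch.* We use the construction of Ruzsa and Szemerédi [25]. Take a progression-free set $\mathcal A\subseteq[\lfloor s/3\rfloor]$ from (F4), and consider the $s^{2-o(1)}$ triples
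$$(u,v,w)=(u,\,u+e,\,u+2e),\qquad1\le u\le s/3,\quad e\in\mathcal A.$$
Any two coordinates determine the triple. Suppose that $(u,v)$, $(v,w)$ and $(w,u)$ each occur, in their respective positions, in some triple. Then $v-u$, $(w-u)/2$ and $w-v$ form a progression in $\mathcal A$. They are therefore equal, and $(u,v,w)$ is itself a triple.

Assign to each triple $g=(u,v,w)$ one input $(a_g,b_g,c_g)$ and an auxiliary variable $\tau_g$. Set
$$A_i[u,v]=\tau_ga_{g,i},\qquad B_j[v,w]=b_{g,j},\qquad C_k[w,u]=c_{g,k},$$
and let all other entries be zero. Summing over all indices on the right, we have
$$\Psi:=\sum_g\tau_gT(a_g,b_g,c_g)=\sum T_{ijk}\,A_i[u,v]\,C_{k'}[w,u]\;I[(v,k'),(v',k)]\;B_j[v',w].$$
We substitute (3.7) for $I$.

*The term $R$.* Write $R=\sum_l\phi_l\chi_l^T$ with at most $2s^{1.99}$ terms. Its contribution to $\Psi$ is $\langle X,Y\rangle$, where
$$X_{i,w,l}=\sum_{u,v}\Big(\sum_{k'}\phi_l(v,k')C_{k'}[w,u]\Big)A_i[u,v],\qquad Y_{i,w,l}=\sum_{j,k,v'}T_{ijk}\,\chi_l(v',k)B_j[v',w].$$
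Each array has at most $2m_bs^2$ entries. The expression in parentheses is a matrix with at most $2s^{2.99}$ rows and $s^2$ columns. It is formed in $O(s^6)$ operations and applied to the $m_a=(s^2)^K$ vectors $A_i$. By (2.2), $X$ costs $O(m_bs^{2.002})$ operations.

*The terms $V_Z$.* The entry $V_Z[(v,k'),(v',k)]$ equals $1$ exactly when $v=k$ and $k'=v'$ on $Z$, while $v=v'$ and $k=k'$ outside $Z$. Write an index as $(\zeta,\alpha)$, where $\zeta$ is its part on $Z$. The contribution of all these terms is $\langle X',Y'\rangle$, where
$$X'_{j,u,Z,\alpha,\alpha'}=\sum_{w,\zeta}C_{(\zeta,\alpha')}[w,u]\,B_j[(\zeta,\alpha),w],$$
$$Y'_{j,u,Z,\alpha,\alpha'}=c_Z\sum_{i,\zeta}T_{ij(\zeta,\alpha')}\,A_i[u,(\zeta,\alpha)].$$
There are at most $s\cdot2^\lambda\cdot s^{1/2}\le s^2$ tuples $(u,Z,\alpha,\alpha')$. So $X'$ is obtained by applying one matrix of size at most $s^2\times s^2$ to the $m_b$ vectors $B_j$. This also costs $O(m_bs^{2.002})$ operations.

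*Combining batches.* The linear maps $B\mapsto Y$ and $A\mapsto Y'$ have dimensions at most $2m_bs^2$, and they are the same for every batch. We process polynomially many batches together and apply (2.2) with $\eta=1/(500(2K+3))$. These maps then cost $O(m_bs^{2.002})$ operations per batch as well.

We have obtained a straight-line program for the sum of $\Psi$ over all these batches. It has $m_bs^{0.002+o(1)}=O(m_bs^{1/400})$ operations per input. The required values are its derivatives with respect to the variables $\tau_g$, and (F3) computes them. ∎

### 3.4. Separating the Correlated Sources.

We now show that, for arbitrary sources and any one target, the kernel $\langle\xi,y\rangle^k$ is close to a short sum of dense forms at all but a few sources. The idea is to restart (3.6) each time it leaves the retained subspace. After $\ell$ restarts the remainder contains $\ell$ factors, each of which is small on average. We locate the exceptional sources by signed group sums, following Valiant [26], and correct them by (F2).

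**Lemma 3.6.** *There is an absolute constant $\beta\in(0,1)$ with the following property. Let $\xi_1,\dots,\xi_r$ lie in the unit ball of $\mathbb R^d$, where $d\le r^\beta$. There are random functions $K_1,\dots,K_r$ such that for each $y$ in the unit ball, with probability at least $0.99$,*
$$\max_i|K_i(y)-\langle\xi_i,y\rangle^k|\lesssim1/r.$$
*For any weights $v_i$, the sum $\sum_iv_iK_i(y)$ can be evaluated at cost $\lesssim r^{1-\beta}$ per point, with setup polynomial in $r$ and $2^k$. The functions $K_i$ do not depend on the weights.*

*Proof.* Take $\ell$ from Lemma 3.5, put $\kappa=1/(16\ell)$, and take $\kappa'$ from (F2). Set
$$\beta=\frac{\min(\kappa/2,\kappa')}{\ell},\qquad D=\big\lceil r^{1/(\ell/2-1/8)}\big\rceil,\qquad\tau=D^{-1/2+2\kappa}.$$
For bounded $r$ we sum directly. So we may assume that $r$ is large and $D\le r^{1/18}$. Since $D\ge r^{2/\ell}$, the parameters satisfy
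$$\tau^\ell\le1/r,\qquad d\le D^\kappa,\qquad D^{\min(\kappa/2,\kappa')}\ge r^{2\beta}. \tag{3.8}$$

*The expansion.* In (3.5), obtain $P_j$ by applying Lemma 3.2, with $J=D$, to $\frac1r\sum_ia_j(\xi_i)a_j(\xi_i)^T$. This matrix has trace at most $1$, and $f_j(\xi_i,y)=\langle a_j(\xi_i),t_j(y)\rangle$. Hence for every $y$ and $j$,
$$\sum_if_j(\xi_i,y)^2\le r/D. \tag{3.9}$$
The vectors $z_j(y)$ and $t_j(y)$ have dimensions at most $D$ and $Dd$, respectively. All of them are computed directly in $O(kD^4)=O(kr/D)$ operations.

Using (3.6) repeatedly on the leftover powers of $\rho$ gives $\rho^k=\Phi+\Theta$, where
$$\Phi=\sum_{l=0}^{\ell-1}\ \sum_{j_1+\dots+j_l\le k}f_{j_1}\cdots f_{j_l}\,e_{k-j_1-\dots-j_l},\qquad \Theta=\sum_{j_1+\dots+j_\ell\le k}f_{j_1}\cdots f_{j_\ell}\,\rho^{\,k-j_1-\dots-j_\ell}.$$
The indices $j_1,j_2,\dots$ are positive. There are $\binom kl$ tuples of length $l$, so there are at most $2^k$ terms in all. Call $i$ *exceptional* for $y$ if $|f_j(\xi_i,y)|>\tau$ for some $j$. If $i$ is not exceptional, then $|\Theta(\xi_i,y)|\le2^k/r$.

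*The dense part.* Each term of $\sum_iv_i\Phi(\xi_i,y)$ is a fixed multilinear form in at most $\ell$ of the vectors $t_j(y)$ and $z_j(y)$. Its coefficients are computed in the setup. By Lemma 3.5 and (3.8), its cost per point is
$$O\big((Dd)^{\ell/2-1/4}\big)=O\big(rD^{-1/8}d^{\ell/2}\big)=O\big(rD^{-1/16}\big).$$

*Locating the exceptional sources.* Divide the sources into $\lceil r/g\rceil$ groups of size at most $g=\lceil D^\kappa\rceil$. Make $\lceil\log_2(100r)\rceil$ independent trials. In each trial draw a sign for every source. For every $j$ and every group, compute the signed sum of $f_j(\xi_i,y)$ over the group. *Mark* all members of a group if any of its sums exceeds $\tau$ in absolute value.

Whatever the other signs are, one of the two signs of source $i$ makes the sum at least $|f_j(\xi_i,y)|$ in absolute value. Each trial thus marks an exceptional source with probability at least $1/2$. With probability at least $0.99$, all exceptional sources are marked.

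For one trial and one $j$, the squares of the group sums add up to at most $gr/D$, by Cauchy's inequality and (3.9). They mark at most $g^2r/(D\tau^2)\le4rD^{-2\kappa}$ sources. The total number of marked sources is therefore $O(krD^{-\kappa})$, for every outcome of the signs.

The group sums are fixed linear functions of $t_j(y)$. By (2.2) with $\eta=\kappa/4$, they cost $O(krD^{-\kappa/2}\log r)$ per point.

*Correcting the marked sources.* Take the targets $r$ at a time. For each marked pair we need $\rho,e_1,\dots,e_k$, which are inner products of vectors of norm at most $1$ and dimension at most $D$. Round all coordinates to multiples of $r^{-4}$, and split the marked pairs into $O(k)$ sets of size at most $r^2/D^\kappa$. Then (F2) gives all these inner products with error $O(r^{-3})$, at cost $O(k^2rD^{-\kappa'})$ per target.

From them we compute approximations to $f_j=\rho e_{j-1}-e_j$, and clip all approximations to $[-1,1]$. Each term of $\Theta$ has at most $k$ factors. So $O(k2^k)$ further operations per marked pair give a value $\tilde\Theta$ with $|\tilde\Theta-\Theta|=O(k2^kr^{-3})$.

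Define $K_i(y)=\Phi(\xi_i,y)+\tilde\Theta(\xi_i,y)$ if $i$ is marked, and $K_i(y)=\Phi(\xi_i,y)$ otherwise. The error bound holds whenever all exceptional sources are marked. By (3.8), the total cost per point is $\lesssim r^{1-2\beta}\log r\lesssim r^{1-\beta}$. ∎

We can now evaluate general power sums. Put
$$t(d,\epsilon)=d+\min\{\epsilon^{-4/5},\ d^{1/3}\epsilon^{-2/3}\}.$$

**Theorem 3.7.** *Let $\eta>0$, $\epsilon\in(0,1]$ and $\sum_i|w_i|=1$. The sum (3.4) can be estimated within $\epsilon$, with probability at least $3/4$ for each $y$ in the unit ball, at a cost per point of*
$$\lesssim\ \min\big\{d\,\epsilon^{-2/3+\beta/9},\ \ t(d,\epsilon)\,\epsilon^{-\eta}\big\}.$$
*The setup is polynomial in $n,d,2^k$ and $1/\epsilon$.*

*Proof.* It suffices to obtain an error $\lesssim\epsilon$, since we may then replace $\epsilon$ by $\epsilon/c_0^k$.

Draw $r$ indices independently with probabilities $|w_i|$. Let $\xi'_1,\dots,\xi'_r$ be the vectors drawn and $\sigma'_i$ the signs of their weights. Put
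$$S'=\frac1r\sum_i\sigma'_i(\xi'_i)^{\otimes k},\qquad F'(y)=\langle S',y^{\otimes k}\rangle.$$
Then $\mathbb E\|S-S'\|_F^2\le1/r$. Lemma 3.3, applied to $S-S'$, estimates $F-F'$ with mean square error
$$\lesssim\ 1/(rJm). \tag{3.10}$$

For the second bound take
$$r=m=\big\lceil\min\{\epsilon^{-4/5},d^{1/3}\epsilon^{-2/3}\}\big\rceil,\qquad J=\max\{\lfloor\sqrt m\rfloor,\lfloor m/d\rfloor\}.$$
Then $J\min(J,d)\le m$ and $rJm\ge\frac12\max\{m^{5/2},m^3/d\}\ge\frac12\epsilon^{-2}$. We compute $F'$ exactly from the $r$ inner products $\langle\xi_i',y\rangle$, using (2.2). The total cost is $\lesssim(d+m)m^\eta$, and Markov's inequality gives the error bound.

For the first bound take
$$r=\big\lceil\epsilon^{-2/(3-2\beta)}\big\rceil,\qquad J=m=\lceil r^{1-\beta}\rceil=O\big(\epsilon^{-2/3+2\beta/9}\big).$$
If $d>r^\beta$, then $d\ge\epsilon^{-2\beta/3}$ and $t(d,\epsilon)\le2d\,\epsilon^{-2/3+4\beta/9}$. The second bound with $\eta=\beta/9$ then implies the first. So assume $d\le r^\beta$.

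We have $rJm\ge r^{3-2\beta}\ge\epsilon^{-2}$, so (3.10) is $\lesssim\epsilon^2$. With $\eta=\beta/9$, Lemma 3.3 costs $\lesssim dm^{1+\beta/9}\lesssim d\,\epsilon^{-2/3+\beta/9}$.

It remains to estimate $F'$. Draw independent variables $\omega_i\in\{0,1\}$ with mean $m/r$, and write
$$F'(y)=\frac1m\sum_i\omega_i\sigma'_i\langle\xi'_i,y\rangle^k+\sum_iv_i\langle\xi'_i,y\rangle^k,\qquad v_i=\sigma'_i\Big(\frac1r-\frac{\omega_i}m\Big).$$
With probability at least $0.99$ the first sum has at most $100m$ nonzero terms. In that case we compute it directly, and otherwise we return $0$. We replace the second sum by $\sum_iv_iK_i(y)$ from Lemma 3.6, at cost $\lesssim m$.

Condition on the sample and on the functions $K_i$, and suppose that the error bound of Lemma 3.6 holds at $y$. The $v_i$ are still independent, with mean zero and variance at most $1/(rm)$. The mean square error of the replacement is therefore
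$$\lesssim r\cdot\frac1{rm}\cdot\frac1{r^2}\le\frac1{rm^2}\le\epsilon^2.$$
Markov's inequality, applied to this error and to (3.10), completes the proof. ∎

### 3.5. The Algorithm.

One run of the transform proceeds as follows.

**Step 1:** Draw the $n$ sources and the projection $\Pi$ of section 3.1, and list the active cells.

**Step 2:** For each active cell form $W$, the weights $w_i$ and the vectors $\xi_i$. Discard the cell if some $\|\xi_i\|>1$. Otherwise express the $\xi_i$ in an orthonormal basis of their span, which has dimension at most $\min(d+2,n)$.

**Step 3:** Locate the cell of each target. Return $0$ if the cell is inactive or discarded, or if $\|\hat y\|>1$. Otherwise project $\hat y$ onto the span of Step 2. This does not change the sums $F_k$.

**Step 4:** For each cell and each $1\le k<p$, apply Theorem 3.7 with precision $\epsilon'$ to all targets of the cell. Let $\tilde F_k$ be the median of $O(\log(2p))$ independent estimates, enough to make its failure probability at most $1/(100p)$. Put $\tilde F_0=\sum_iw_i$.

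**Step 5:** Return $W\sum_{k<p}(400L)^k\tilde F_k/k!$.

### 3.6. Complexity and Error Bounds.

**Theorem 3.8.** *There is an absolute constant $\delta>0$ such that, for every $\eta>0$, there are a constant $C$ and a randomized algorithm with the following property. The input is any instance of (1.1), together with $\epsilon,\mu\in(0,1]$ and $\varphi\in(0,1/2)$. Each output $\tilde G(y_j)$ satisfies (1.2) with probability at least $1-\varphi$. In the model of section 2.3, the number of operations is*
$$O\Big(\big(N+M\,T+d\,(\epsilon\mu)^{-C}\big)\log\frac1\varphi\Big),\qquad T=\mu^{-\eta}\min\big\{d\,\epsilon^{-2/3+\delta},\ t(d,\epsilon)\,\epsilon^{-\eta}\big\}.$$
*The implied constant depends only on $\eta$.*

*Proof.* Fix a target. The conclusion of Lemma 3.1 fails with probability at most $0.03$, and some $\tilde F_k$ fails with probability at most $0.01$. So one run satisfies (1.2) with probability at least $0.96$. We return the median of $O(\log(1/\varphi))$ independent runs. It remains to count the operations in one run.

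Put $\delta=\beta/18$ and $\eta_0=\min(\eta,\delta)$. Projecting a target by $\Pi$ and finding its cell in a sorted list take $O(dL+L^2)$ operations. By (2.2), the projection in Step 3 costs $O(dn^{\eta_0/2})$ per target. Both are $O(d(\epsilon\mu)^{-\eta_0})$.

In Step 4 we use Theorem 3.7 with parameter $\eta_0/2$. This fixes the constant $c_0$, which does not depend on $\theta$. The cost per target is
$$O\big(p\log(2p)\,c_0^{\,p}\,(\epsilon/\epsilon')^2\big)\cdot\min\big\{d\,\epsilon^{-2/3+2\delta},\ t(d,\epsilon)\,\epsilon^{-\eta_0/2}\big\}.$$
The first factor is $O\big(L^2\exp(\theta L\,[\ln c_0+2\ln(400e^2/\theta)])\big)$. Since $\theta\ln(1/\theta)\to0$ as $\theta\to0$, we can fix $\theta$ so that this factor is $O((\epsilon\mu)^{-\eta_0/2})$. The work per target is then $O(T)$.

Normalizing the weights and drawing the sample take $O(N+n\log N)=O(N+n^2)$ operations. By (3.1), there are $e^{O(L)}$ active cells. In each of them, Step 2 and the setup of Step 3 take $d\,e^{O(L)}$ operations. Theorem 3.7 is applied in dimension at most $n$, and $n$, $2^p$ and $1/\epsilon'$ are all $e^{O(L)}$. So its setup, which includes the padding of incomplete batches, is $e^{O(L)}$ as well. The total setup is $O(N+d(\epsilon\mu)^{-C})$. ∎

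Taking $\varphi=1/(100M)$ makes all outputs correct simultaneously with probability at least $0.99$, at the price of a factor $O(\log(2M))$. Taking $\mu=1$, with $\eta$ and $\varphi$ fixed, gives error $\epsilon Q$ in
$$O\big(N+Md\,\epsilon^{-2/3+\delta}+d\,\epsilon^{-C}\big)$$
operations. Neither the bandwidth nor the diameter of the data enters these bounds.

## 4. Comparison of the Bounds.

Table 4.1 lists the cost per target when there are enough targets to absorb the setup. To make the comparison fair, the coreset method is also given the benefit of (2.2).

**Table 4.1.** *Cost per target, without logarithmic factors. Here $\eta>0$ is an arbitrary constant, and the hashing exponents are approximate.*

| Method | Error $\epsilon Q$ | Relative error above $\mu Q$, for $q_i\ge0$ |
|---|---|---|
| IFGT [27] | $\binom{p-1+d}{d}$ per nearby cluster | the same, with (2.1) at most $\epsilon\mu Q$ |
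| Fourier features [19] | $d+\epsilon^{-2}$ | $d+(\epsilon\mu)^{-2}$ |
| Hashing [10] | $d\,\epsilon^{-2}$ | $d\,\epsilon^{-2}\mu^{-0.173}$ |
| Hashing, more storage [13] | $d\,\epsilon^{-2}$ | $d\,\epsilon^{-2}\mu^{-0.05}$ |
| Coresets [24, 11] with (2.2) | $(d+\epsilon^{-1})\epsilon^{-\eta}$ | $(d+(\epsilon\mu)^{-1})(\epsilon\mu)^{-\eta}$ |
| Theorem 3.8, first bound | $d\,\epsilon^{-2/3+\delta}$ | $d\,\epsilon^{-2/3+\delta}\mu^{-\eta}$ |
| Theorem 3.8, second bound | $(d+\epsilon^{-4/5})\epsilon^{-\eta}$ | $(d+\epsilon^{-4/5})(\epsilon\mu)^{-\eta}$ |

The first bound is the stronger one when $d$ is at most a small power of $1/\epsilon$. The second shows that, for $d\ge\epsilon^{-4/5}$, the amortized work is within a factor $(\epsilon\mu)^{-\eta}$ of the cost of reading the target.

The earlier methods keep some advantages. The IFGT is deterministic. The IFGT, Fourier features, hashing and directly evaluated coresets can answer targets one at a time. Theorem 3.8 claims no improvement for a single target or a small batch, and we have not implemented the algorithm.

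## 5. Conclusions.

After a setup linear in $N$ and $d$ and polynomial in $1/\epsilon$, a randomized algorithm evaluates the Gauss transform of arbitrary data with $O(d\,\epsilon^{-2/3+\delta})$ amortized operations per target. For nonnegative weights, relative error above a threshold $\mu$ adds an arbitrarily small power of $1/\mu$ to this cost and a polynomial factor in $1/\mu$ to the setup. The main step splits each Taylor term into a few dense forms and a sparse correction, both of which are evaluated in less than one operation per sampled source. We do not know the best exponent of $1/\epsilon$, or whether an exponent below $2/3$ is possible for all $M$ and $N$ without the large setup.
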